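\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{propertyD}{Property D}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Red Queen Dynamics Can Restore Genetic Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Red Queen dynamics describes two haploid, sexually reproducing species in zero-sum competition, with infinite populations, weak selection, two alleles per gene and no mutation. In the games where this dynamics is known to maintain diversity, it merely conserves it: typical populations that start close to a monoculture keep returning there. We ask whether competition can also \emph{restore} diversity. That is, can the entropy have an eventual lower bound that does not depend on the initial populations?

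Although the dynamics preserves volume, the answer is yes. Fix any tolerance. If both species have at least two genes, there is an open set of games in which, from every initial state with all alleles present, one gene of each species eventually stays within that tolerance of frequency $1/2$. With $n\ge2$ genes per species, we also construct a single game that does the same for all but one gene of each species, and so guarantees nearly $2n-2$ of the $2n$ possible bits of entropy.

In the other direction, no game guarantees more than $2n-1$ bits, and with fewer than four genes in total no open set of games guarantees any entropy at all.
\end{abstract}

\section{Introduction}

Under weak selection, a haploid sexual population stays close to a product distribution on its genotypes~\cite{Nag}. Its evolution is then described by the replicator dynamics of a game whose players are the genes and whose actions are the alleles~\cite{CLPV}. If fitnesses are constant, this process generically ends in a monoculture~\cite{MPP}. Piliouras and Schulman~\cite{PilSch} proposed that the diversity seen in nature be explained instead by letting two such populations compete.

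In their model, species $A$ has $n$ genes and species $B$ has $m$ genes, each with alleles $0$ and $1$. A $2^n\times2^m$ matrix $u$ gives the payoff to $A$ when two genotypes meet, and $B$ receives $-u$. Let $p_i$ and $q_j$ be the frequencies of allele $0$ at gene $i$ of $A$ and gene $j$ of $B$, and let $\widehat u(p,q)$ be the expectation of $u$ under the corresponding product distribution. The \emph{Red Queen dynamics} is
\begin{equation}\label{eq:RQ}
\dot p_i=p_i(1-p_i)\frac{\partial\widehat u}{\partial p_i},\qquad
\dot q_j=-q_j(1-q_j)\frac{\partial\widehat u}{\partial q_j}.
\end{equation}
We write $N=n+m$. Initial populations always lie in $(0,1)^N$, so that every allele is present. Diversity at time $t$ is measured by $H(t)$, the sum of the Shannon entropies of the $N$ genes. Its largest possible value is $N\log 2$, or $N$ bits.

Rabani, Schulman and Sinclair~\cite{RSS} studied three notions of maintaining diversity, called Properties A, B and C. The strongest, Property~A, asks that $\liminf_{t\to\infty}H(t)>0$ for all initial populations. They showed that it can fail in a game with no pure Nash equilibrium, whereas in every such game the entropy spends an infinite amount of time bounded away from zero.

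In Property~A the lower bound may depend on the initial populations, and in the known positive results it must. For single-gene species playing a game of Matching Pennies type, every orbit is periodic. In the Boolean-phenotype games of~\cite{PilSch} with isolated fixed points, almost every orbit is periodic. In network zero-sum games with a fully mixed equilibrium, almost every orbit is recurrent~\cite{PilSham}. In all these cases, typical populations that have passed through a bottleneck return to equally low diversity again and again. Competition preserves the diversity it is given, but it cannot account for how that diversity arose or recovered. We therefore ask whether the order of the quantifiers can be reversed.

\begin{propertyD}
There is an $\varepsilon>0$ such that, for all initial populations in $(0,1)^N$,
\[
\liminf_{t\to\infty}H(t)\ \ge\ \varepsilon .
\]
\end{propertyD}

We call the largest such $\varepsilon$ the \emph{floor} of the game; the floor is $0$ if Property~D fails.

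There is good reason to expect that the floor is always $0$. In logarithmic coordinates the dynamics preserves volume~\cite{EA,HS}, so no compact set of interior states is asymptotically stable. The same is true within each face of the cube, and it follows that every asymptotically stable set contains a monoculture \cite[Theorem~3]{Flokas}; see~\cite{BS,BP} for refinements. Our first result shows that Property~D can hold nonetheless, and without any fine tuning of the payoffs.

\begin{theorem}\label{thm:robust}
Let $n,m\ge2$ and $\tau\in(0,\frac12)$. There are a nonempty open set of $2^n\times2^m$ payoff matrices and a constant $K$ such that, for each of these games and all initial populations in $(0,1)^N$,
\[
|p_1(t)-\tfrac12|\le\tau\quad\text{and}\quad|q_1(t)-\tfrac12|\le\tau
\qquad\text{for all } t\ge\bigl(2+\log(1/\rho)\bigr)^K,
\]
where $\rho$ is the frequency of the rarest allele at time $0$. In particular, Property~D holds.
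\end{theorem}

Thus, for small $\tau$, each species separately recovers almost a full bit of entropy and never loses it again. This already happens for $n=m=2$, the size of the counterexample in~\cite{RSS}. The proof also allows small perturbations that destroy the zero-sum and team structure.

If we ask for one game instead of an open set, the floor can be made much higher.

\begin{theorem}\label{thm:many}
Let $n,m\ge2$, $k=\min\{n,m\}-1$ and $\tau\in(0,\frac12)$. There is a game, in which genes interact only in pairs, with the following property. For all initial populations in $(0,1)^N$ there is a time $t_0$ such that
\[
|p_j(t)-\tfrac12|\le\tau\quad\text{and}\quad|q_j(t)-\tfrac12|\le\tau
\qquad\text{for all } j\le k \text{ and all } t\ge t_0 .
\]
In particular, for $n=m$ there are games with floor arbitrarily close to $N-2$ bits, or higher.
\end{theorem}

The last theorem limits how far these two can be improved.

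\begin{theorem}\label{thm:limits}
The following hold for the Red Queen dynamics with $n,m\ge1$.
\begin{enumerate}
\item[(i)] In every game, for almost all initial populations with $\liminf_{t\to\infty}H(t)>H(0)$, the frequency of the rarest allele at time $t$ tends to $0$.
\item[(ii)] No game has a floor greater than $N-1$ bits.
\item[(iii)] If $N\le3$, then Property~D does not hold throughout any nonempty open set of games.
\end{enumerate}
\end{theorem}

So for $n=m\ge2$ the supremum of the floor lies between $N-2$ and $N-1$ bits, and four is exactly the number of genes needed for Property~D to hold robustly.

Property~D is a relative of permanence and partial permanence in ecology~\cite{HS,MS}. The stabilizing mechanisms we know of from earlier work all go outside~\eqref{eq:RQ}. They add mutation~\cite{Abe}, add auxiliary states to the learning rule~\cite{AGS}, or allow linkage disequilibrium~\cite{Hap}. To our knowledge, Property~D has not been considered for the unmodified dynamics. Our tools are classical: the conserved quantity of zero-sum replicator dynamics~\cite{HS}, used as an energy in the manner of~\cite{CP}; averaging by a virial identity; and, for Theorem~\ref{thm:limits}(i), the standard wandering-set argument of ergodic theory. The new ingredient is a coupling through which an ordinary gene acts as friction on others.

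\par\medskip\noindent
{\bf Interpretation of Results:} In the example of~\cite{RSS}, ever wider oscillations destroy diversity. Our results show that such oscillations, confined to one gene in each species, can create diversity in other genes. Each time one of the oscillating genes sweeps from one allele to the other, it pulls those other genes toward even frequencies. Theorem~\ref{thm:limits}(i) says that some such sacrifice is unavoidable: a lasting gain in entropy is almost always paid for by alleles that become arbitrarily rare.

\par\medskip\noindent
{\bf Organization of the Paper:} Section~\ref{sec:prelim} fixes coordinates and records some identities. Section~\ref{sec:robust} presents a four-gene game, establishes the key damping estimate, and proves Theorem~\ref{thm:robust}. Section~\ref{sec:many} applies the same estimate on many time scales to prove Theorem~\ref{thm:many}. Theorem~\ref{thm:limits} is proved in Section~\ref{sec:limits}, and Section~\ref{sec:discussion} lists limitations and open questions.

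\section{Preliminaries}\label{sec:prelim}

We use the coordinates of \cite[Section~2]{RSS}. Number the $N$ genes consecutively. If allele $0$ of gene $i$ has frequency $p$, put $z_i=2p-1$, and call $\theta_i=\arctanh z_i$ the \emph{logit} of the gene. As a function of $z$, the mean payoff is a multilinear polynomial $U(z)$, and every multilinear polynomial comes from exactly one payoff matrix. The dynamics~\eqref{eq:RQ} becomes
\begin{equation}\label{eq:logit}
\dot\theta_i=\pm\frac{\partial U}{\partial z_i},
\end{equation}
with sign $+$ for genes of $A$ and $-$ for genes of $B$. The right-hand side is bounded and does not depend on $\theta_i$. Hence the flow on $\mathbb R^N$ has bounded speed and preserves Lebesgue measure.

We will work with pairs consisting of one gene from each species. Denote their logits by $x,y$, put $\xi=\tanh x$ and $\zeta=\tanh y$, and define
\[
E=\log\cosh x+\log\cosh y,\qquad s=x+y,\qquad r=x-y,\qquad g=\xi+\zeta,\qquad P=x\xi+y\zeta .
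\]
We call $E$ the \emph{energy} of the pair. It is conserved in Matching Pennies, where $U=\xi\zeta$. Since $\xi^2=1-e^{-2\log\cosh x}\le2E$, and likewise for $\zeta$,
\begin{equation}\label{eq:close}
E\le2\tau^2\quad\Longrightarrow\quad\text{both genes have frequency within $\tau$ of $\tfrac12$.}
\end{equation}
The inequalities $\log\cosh x\le x\tanh x\le|x|\le\log\cosh x+1$ give
\begin{equation}\label{eq:sizes}
E\le P\le E+2,\qquad |s|,|r|\le|x|+|y|\le E+2 ,
\end{equation}
and direct calculation gives
\begin{equation}\label{eq:ident}
g=e^{-E}\sinh s,\qquad r(\xi-\zeta)=2P-sg .
\end{equation}
In particular, $g$ and $s$ always have the same sign.

\section{Proof of Theorem~\ref{thm:robust}}\label{sec:robust}

\subsection{The game}\label{sec:game}

Let $\xi,\zeta$ be the first genes of $A$ and $B$, with the notation above. Let $\delta=\tanh\alpha$ and $\epsilon=\tanh\beta$ be the second genes of $A$ and $B$. For a small constant $c>0$, define
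\begin{equation}\label{eq:game}
U_0(\xi,\zeta,\delta,\epsilon)=\xi\zeta+c\,\delta(\zeta-\xi)+4c^2\,\delta\epsilon .
\end{equation}
If there are further genes, we add the term $z_i$ for each of them. By~\eqref{eq:logit},
\begin{equation}\label{eq:four}
\dot x=\zeta-c\delta,\qquad \dot y=-\xi-c\delta,\qquad
\dot\alpha=c(\zeta-\xi)+4c^2\epsilon,\qquad \dot\beta=-4c^2\delta,
\end{equation}
and $\dot\theta_i=\pm1$ for the further genes.

An \emph{$\eta$-perturbation} of this system adds to the equation for each gene a multilinear polynomial in the $z$-coordinates of the other genes, whose coefficients have absolute values summing to at most~$\eta$. Every payoff matrix close enough to ours yields an $\eta$-perturbation. So does every nearby $N$-player game with two actions per player. We will prove the conclusion of Theorem~\ref{thm:robust} for all $\eta$-perturbations, with $\eta$ sufficiently small.

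The important coordinate is $w=\alpha-cs$. For an $\eta$-perturbation with $c\le\frac12$,
\begin{equation}\label{eq:w}
\delta=\tanh(w+cs),\qquad |\dot w-4c^2\epsilon-2c^2\delta|\le2\eta .
\end{equation}
We assume $\eta\le c^2/50$. Since $4\tanh1>3.04$, it follows that
\begin{equation}\label{eq:wsign}
|\dot w|\le7c^2;\qquad \dot w\ge c^2\ \text{ if }\beta\ge1;\qquad \dot w\le-c^2\ \text{ if }\beta\le-1 .
\end{equation}

\subsection{Outline of the analysis}

The pair $(x,y)$ oscillates almost as in Matching Pennies, while $w$ moves slowly. By~\eqref{eq:w}, the gene $\delta$ rises and falls with $s=x+y$. By~\eqref{eq:four}, it then pushes both $x$ and $y$ in the opposite direction. The effect is a friction on the pair.

This friction is significant only while $\delta$ is not stuck near $\pm1$. The role of $\epsilon$ is to ensure that $\delta$ is never stuck forever.

In Section~\ref{sec:potential} we cut time into blocks and show that, up to the perturbation, a slightly modified energy decreases over every block. In Section~\ref{sec:quiet} we handle the arbitrarily long periods in which the friction is too weak to overcome the perturbation. Section~\ref{sec:finish} deduces that the energy is halved repeatedly until it is small.

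\subsection{A potential function}\label{sec:potential}

We work in a slightly more general setting, which will be needed in Section~\ref{sec:many}. Fix $\gamma\in(0,1]$ and put $\lambda=\gamma/100$. In this subsection $O(\cdot)$ hides constants that depend only on $\gamma$. We take $\mu=\mu(\gamma)\in(0,\frac1{100}]$ small enough for the finitely many inequalities below. Let
\[
0<c\le\mu^2,\qquad 0\le\eta\le c,\qquad h\ge\gamma .
\]
Suppose that on a time interval $I$ we have continuously differentiable functions $x,y,w,\nu$ satisfying:
\begin{enumerate}
\item[(H1)] $|\dot x-\zeta+c\delta|\le\eta$ and $|\dot y+\xi+c\delta|\le\eta$, where $\delta=\tanh(w+cs+c\nu)$;
\item[(H2)] $|\dot w|\le\mu^2c$ and $|\nu|\le\mu h$;
\item[(H3)] $h/2\le E\le2h$.
\end{enumerate}
Then $|s|,|r|\le4h/\gamma$ by~\eqref{eq:sizes}, and (H1) gives
\begin{equation}\label{eq:derivs}
|\dot E+c\delta g|\le2\eta,\qquad|\dot r-g|\le2\eta,\qquad|\dot s+\xi-\zeta|\le4c .
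\end{equation}
Also, \eqref{eq:ident}, (H3) and the convexity of $\sinh$ on $[0,\infty)$ give
\begin{equation}\label{eq:gsmall}
|g|\le|s|/h\qquad\text{whenever }|s|\le h/2 .
\end{equation}

A \emph{block} is a closed subinterval of $I$ of length $T=h/\mu$. For a given block, $E_0$ and $w_0$ denote the values of $E$ and $w$ at its start, and $\av{\cdot}$ denotes the time average over it. Throughout a block,
\begin{equation}\label{eq:vary}
|E-E_0|\le4cT\le4\mu h,\qquad|w-w_0|\le\mu ch .
\end{equation}
We first show that the pair swings substantially in both directions during every block, whatever the value of $h$.

\begin{lemma}\label{lem:swing}
Given a block, let $J_+$ and $J_-$ be the sets of times in it at which $g\ge\lambda$ and $g\le-\lambda$, respectively.
\begin{enumerate}
\item[(a)] Each of $J_+,J_-$ has measure at least $\lambda T$, and $\pm s\ge\lambda h$ on $J_\pm$.
\item[(b)] If $h\ge1/\mu$, then $\pm s\ge\frac9{10}E_0$ on $J_\pm$, and each of the sets $\{s<-E_0/2\}$ and $\{s>E_0/2\}$ has measure at most $2T/5$.
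\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be piecewise linear and $1$-Lipschitz, with $G(s)=O(h)$ on the block. By~\eqref{eq:derivs} and~\eqref{eq:ident}, at almost all times
\[
\frac{d}{dt}\bigl(rG(s)\bigr)=gG(s)-(2P-sg)G'(s)+O(ch).
\]
The left-hand side has average $O(h^2/T)=O(\mu h)$. Hence
\begin{equation}\label{eq:virial}
\av{g\,(G(s)+sG'(s))}=2\av{PG'(s)}+O(\mu h).
\end{equation}
Taking $G(s)=h$ and $G(s)=s$, we obtain
\begin{equation}\label{eq:means}
\av g=O(\mu),\qquad\av{sg}=\av P+O(\mu h).
\end{equation}

(a) Since $P\ge h/2$, we have $\av{sg}\ge h/3$, and so $\av{|g|}\ge\gamma/12$. As $\av g=O(\mu)$, the positive and negative parts $g^+$ and $g^-$ both have average at least $3\lambda$. But $g^\pm\le2$ on $J_\pm$ and $g^\pm\le\lambda$ elsewhere, so $J_\pm$ has measure at least $\lambda T$. The bound on $s$ follows from~\eqref{eq:gsmall}.

(b) Now $1\le\mu h$. By~\eqref{eq:sizes} and~\eqref{eq:vary}, both $E$ and $P$ equal $E_0+O(\mu h)$, and $|s|\le E_0+O(\mu h)$. By~\eqref{eq:ident} we have $|g|\le e^{|s|-E}$. On $J_\pm$ this gives $|s|\ge E+\log\lambda\ge\frac9{10}E_0$.

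The same inequality gives $|g|(E-|s|)\le1$, that is, $E|g|\le sg+1$. With~\eqref{eq:means} it follows that $\av{|g|}\le1+O(\mu)$, and hence $\av{g^\pm}\le\frac12+O(\mu)$. Let $\phi$ be the fraction of the block on which $s<-E_0/2$. Apply~\eqref{eq:virial} with $G(s)=\min\{s+E_0/2,\,0\}$. Where $s<-E_0/2$, the integrand on the left is
\[
g^-\cdot(2|s|-E_0/2)\le\tfrac32E_0\,g^-+O(\mu h),
\]
and elsewhere it is zero. Therefore $2E_0\phi\le\frac34E_0+O(\mu h)$, so $\phi\le\frac38+O(\mu)\le\frac25$. The set $\{s>E_0/2\}$ is handled symmetrically.
\end{proof}

Our potential function is
\[
V=E+c\,r\tanh w .
\]
Note that $|V-E|=O(\mu^2h)$; we may assume that $|V-E|\le h/50$.

\begin{lemma}\label{lem:block}
Given a block, let $\sigma=\lambda h$. If $h\ge1/\mu$, the choice $\sigma=\frac9{10}E_0$ is also allowed. Put
\[
\Delta=\tanh(w_0+\tfrac56c\sigma)-\tanh(w_0-\tfrac56c\sigma)>0 .
\]
Then the change in $V$ over the block is at most $-\frac12\lambda^2cT\Delta+4\eta T$.
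\end{lemma}

\begin{proof}
For either choice, $\sigma\ge\lambda h$, and $\pm s\ge\sigma$ on $J_\pm$. We may assume $12\mu\le\lambda$, so that $2\mu h\le\sigma/6$. By~\eqref{eq:derivs},
\begin{equation}\label{eq:frozen}
\frac d{dt}\bigl(E+cr\tanh w_0\bigr)\le-cF+4\eta,\qquad\text{where } F=(\delta-\tanh w_0)\,g .
\end{equation}
By (H2) and~\eqref{eq:vary}, $\arctanh\delta$ differs from $w_0+cs$ by at most $2\mu ch$. This has three consequences.

First, where $|s|>2\mu h$, both factors of $F$ have the sign of $s$, so $F\ge0$.

Second,
\[
F\ge\lambda\bigl(\tanh(w_0+\tfrac56c\sigma)-\tanh w_0\bigr)\ \text{ on }J_+,\qquad
F\ge\lambda\bigl(\tanh w_0-\tanh(w_0-\tfrac56c\sigma)\bigr)\ \text{ on }J_- .
\]
By Lemma~\ref{lem:swing}(a), these two sets together contribute at least $\lambda^2T\Delta$ to $\int F$.

Third, where $|s|\le2\mu h$ we have $|\delta-\tanh w_0|\le\Delta$, and $|g|\le2\mu$ by~\eqref{eq:gsmall}. So $F\ge-2\mu\Delta$ there.

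Altogether $\int F\ge(\lambda^2-2\mu)T\Delta$. To pass from~\eqref{eq:frozen} to $V$, we must replace $\tanh w_0$ by $\tanh w$ at the end of the block. By~\eqref{eq:vary} this costs at most $c|r|\Delta=O(\mu cT\Delta)$. The lemma follows for small $\mu$.
\end{proof}

\begin{corollary}\label{cor:exact}
Suppose that $\eta=0$. Then $E(t')\le E(t)+h/10$ for all $t\le t'$ in $I$. Moreover, if $I$ is unbounded above, then $|w(t)|\to\infty$.
\end{corollary}

\begin{proof}
Cut $[t,t']$ into blocks and a remainder shorter than $T$. Over the blocks $V$ does not increase, and over the remainder $E$ changes by at most $4\mu h\le h/25$. As $|V-E|\le h/50$, the first statement follows.

For the second, take $\sigma=\lambda h$ in an infinite sequence of consecutive blocks. Since $V\ge0$, the corresponding values of $\Delta$ have a finite sum. But $\Delta$ is a fixed positive continuous function of $w_0$, so $|w_0|\to\infty$. Now use~\eqref{eq:vary}.
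\end{proof}

\subsection{Active and quiet blocks}\label{sec:quiet}

We return to the $\eta$-perturbations of Section~\ref{sec:game}. Fix $\gamma=\tau^2$, $\mu=\mu(\gamma)$ and $c=\mu^2/7$. For the rest of Section~\ref{sec:robust}, $K$ and $\kappa$ denote large and small positive constants, whose values may change from line to line. They depend on $\tau$ and $N$, and hence may depend on $c$. They do not depend on $\eta$, $h$, the perturbation or the trajectory. We choose $\eta$ last.

Let $h\ge\gamma$, and let $I$ be an interval on which $h/2\le E\le2h$. By~\eqref{eq:w} and~\eqref{eq:wsign}, hypotheses (H1)--(H3) hold with $\nu=0$. Call a block \emph{quiet} if $w$ does not vanish on it and $\sgn(w)\av\delta\ge\frac1{10}$. Otherwise call it \emph{active}.

Negating $x,y,\alpha,\beta$ simultaneously preserves $E$, $V$ and the class of $\eta$-perturbations, and it negates $w$. We use this symmetry to assume that $w$ is positive when convenient.

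\begin{lemma}\label{lem:active}
Over an active block, $V$ decreases by at least $\kappa h$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}, since $T=h/\mu$ and $\eta$ is small, it suffices to show that $\Delta\ge\kappa$ for an allowed choice of $\sigma$.

Suppose first that $h\le100/c$. Then $c|s|\le202$ and $|w-w_0|\le1$. If $|w_0|\ge204$, then $\alpha=w+cs$ has the sign of $w$ and $|\alpha|\ge1$ throughout, so the block is quiet. Hence $|w_0|<204$, and $\sigma=\lambda h\ge\lambda\gamma$ gives $\Delta\ge\kappa$.

Now suppose that $h>100/c$, so that $h\ge1/\mu$ and $cE_0\ge50$. Assume $w_0\ge0$. If $w_0>\frac23cE_0$, then $w\ge\frac35cE_0$ throughout the block, and $\alpha\ge cE_0/10\ge5$ whenever $s\ge-E_0/2$. Lemma~\ref{lem:swing}(b) then gives $\av\delta\ge\frac35\tanh5-\frac25>\frac1{10}$, so the block is quiet. Hence $w_0\le\frac23cE_0$, and $\sigma=\frac9{10}E_0$ gives $\Delta\ge2\tanh(cE_0/12)\ge1$.
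\end{proof}

A \emph{run} is a union of finitely many consecutive quiet blocks. Runs can be arbitrarily long compared with $h$, so we cannot simply add up the errors $4\eta T$ of Lemma~\ref{lem:block}. Instead we use the fact that an isolated pair of genes still has a conserved quantity after it is perturbed.

\begin{lemma}\label{lem:run}
A run starting at time $t_1$ has length at most $K\bigl(h+|w(t_1)|+|\beta(t_1)|\bigr)$, and $V$ increases over it by at most $K\sqrt\eta\,h$.
\end{lemma}

\begin{proof}
By continuity $w$ has constant sign on the run; assume $w>0$. We have $\dot\beta\le-4c^2\delta+\eta$, and $\delta$ averages at least $\frac1{10}$ on every block. So for all $t\le t'$ in the run,
\begin{equation}\label{eq:drift}
\beta(t')-\beta(t)\le-\kappa(t'-t)+Kh .
\end{equation}
The run therefore splits into three consecutive phases, some of which may be empty.

\smallskip\noindent
Phase I lasts until $\beta\le1$ for the first time. By~\eqref{eq:drift} its length is at most $K(h+|\beta(t_1)|)$, and by~\eqref{eq:wsign} we have $\dot w\ge c^2$ during it.

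\smallskip\noindent
Phase II consists of the next $Kh$ units of time. By~\eqref{eq:drift} and $h\ge\gamma$, we can choose $K$ so that $\beta\le-1$ from then on.

\smallskip\noindent
Phase III is the rest of the run. Here $\dot w\le-c^2$ and $w>0$, so its length is at most $c^{-2}$ times the value of $w$ at its start.

\smallskip
Since $|\dot w|\le7c^2$, the bound on the length of the run follows. The three phases also yield two facts, valid for every $Z>0$:
\begin{enumerate}
\item[(F1)] the total time during which $w\le Z$ is at most $K(Z+h)$;
\item[(F2)] between two times at which $w\ge Z$, we have $w\ge Z-Kh$.
\end{enumerate}
Put $Z=h/\sqrt\eta$. Let $M$ be the interval from the first to the last block endpoint in the run at which $w\ge Z$, or the empty set if there is no such endpoint. On the blocks outside $M$ we have $w\le Z+h$. By (F1) and Lemma~\ref{lem:block}, these blocks increase $V$ by at most $K\eta Z=K\sqrt\eta\,h$ in total.

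It remains to treat $M$. There, by (F2) and the smallness of $\eta$, we have $w\ge Z/2$ and $\alpha\ge w-Kh\ge w/2$. Hence both $\delta$ and $\tanh w$ lie in $[1-2e^{-w},1]$, and $e^{-w}\le2/Z\le K\sqrt\eta$. Integrating phase by phase,
\[
\int_Me^{-w}\,dt\le K(1+h)\,e^{-Z/2}\le K\sqrt\eta .
\]
As $|\dot\delta|=(1-\delta^2)|\dot\alpha|\le2(1-\delta)$, the total variation of $\delta$ on $M$ is at most $K\sqrt\eta$. Also $\delta\ge\frac12$ on $M$, so $\epsilon$ is monotone there. Any further genes are monotone at all times. Thus each $z$-coordinate other than $\xi,\zeta,\delta$ has total variation at most $2$ on $M$.

Write the perturbed equations of the pair as
\[
\dot x=a_1\zeta+b_1,\qquad\dot y=-(a_2\xi+b_2).
\]
Each of $a_1-1$, $a_2-1$, $b_1+c\delta$ and $b_2-c\delta$ is a multilinear polynomial in the other $N-2$ genes, with absolute coefficient sum at most $\eta$. So $a_1,a_2,b_1,b_2$ have total variation at most $K\sqrt\eta$ on $M$. Define
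\[
V^*=a_2\log\cosh x+a_1\log\cosh y+b_2x+b_1y .
\]
This differs from $E+cr\delta$ by at most $K\eta h$, and hence from $V$ by at most $K\sqrt\eta\,h$ on $M$. When we differentiate $V^*$, the terms $(a_2\xi+b_2)\dot x$ and $(a_1\zeta+b_1)\dot y$ cancel, leaving
\[
\dot V^*=\dot a_2\log\cosh x+\dot a_1\log\cosh y+\dot b_2x+\dot b_1y .
\]
Since $|x|+|y|\le Kh$, the function $V^*$ changes by at most $K\sqrt\eta\,h$ over $M$, and therefore so does $V$.
\end{proof}

\subsection{Halving the energy}\label{sec:finish}

\begin{claim}\label{cl:halve}
Let $D=2+\max_i|\theta_i(0)|$. If $E(t_0)=h\ge\gamma$, then there is a time $t_*>t_0$ such that $E(t_*)=h/2$, $E<2h$ on $[t_0,t_*]$, and $t_*+D\le K(t_0+D)$.
\end{claim}

\begin{proof}
Let $t_*\le\infty$ be the first time after $t_0$ at which $E$ leaves $(h/2,2h)$. Cut $[t_0,t_*)$ into consecutive blocks, with a possible remainder shorter than $T$. Take $\eta$ so small that the constants of Lemmas~\ref{lem:active} and~\ref{lem:run} satisfy $K\sqrt\eta\le\min\{\kappa/2,1/10\}$.

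Suppose that $j$ active blocks precede a block endpoint $t$. The other blocks before $t$ form at most $j+1$ runs, so
\[
0\le V(t)\le V(t_0)+h/10-j\kappa h/2 .
\]
Hence there are at most $K$ active blocks. Lemma~\ref{lem:run} bounds the length of each run, so $t_*$ is finite. The same inequality, with $|V-E|\le h/50$ and~\eqref{eq:vary}, shows that $E\le\frac32h$ on $[t_0,t_*]$. Thus $E(t_*)=h/2$.

All logits at time $t$ are at most $K(t+D)$ in absolute value, and in particular $h\le K(t_0+D)$. So each run, each active block, and the remainder multiplies $t+D$ by at most $K$. There are boundedly many of these, which proves the time bound.
\end{proof}

Initially $E\le2D$. At most $2+\log_2(D/\gamma)$ applications of Claim~\ref{cl:halve} bring $E$ below $\gamma$, and this happens by time $D^K$. From then on $E<2\gamma$: whenever $E$ reaches $\gamma$, the claim shows that it returns to $\gamma/2$ before it can reach $2\gamma$. Since $\gamma=\tau^2$ and $D\le2+\log(1/\rho)$, Theorem~\ref{thm:robust} follows from~\eqref{eq:close}.\hfill$\Box$

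\section{Proof of Theorem~\ref{thm:many}}\label{sec:many}

For $j\le k$, let the $j$th genes of $A$ and $B$ form a pair, and write $x_j,y_j,\xi_j,\zeta_j,s_j,E_j$ for the associated quantities. Let $\delta=\tanh\alpha$ and $\epsilon=\tanh\beta$ be the $(k+1)$st genes. Any remaining genes will not affect the payoff. The game is a weighted sum of copies of~\eqref{eq:game} that share $\delta$ and $\epsilon$:
\[
U=\sum_{j=1}^kv_j\,U_0(\xi_j,\zeta_j,\delta,\epsilon),\qquad v_j>0 .
\]
This polynomial has degree two, so genes interact only in pairs. With $v=\sum_jv_j$ and $w=\alpha-c\sum_js_j$, the dynamics is
\begin{equation}\label{eq:many}
\dot x_j=v_j(\zeta_j-c\delta),\qquad\dot y_j=-v_j(\xi_j+c\delta),\qquad
\dot w=vc^2(4\epsilon+2\delta),\qquad\dot\beta=-4vc^2\delta .
\end{equation}
The difficulty is that $\delta$ now responds to all the pairs at once. We arrange that, from the point of view of pair $j$, the earlier pairs are slow and the later pairs are small. Accordingly we write
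\[
\delta=\tanh(w_j+cs_j+c\nu_j),\qquad w_j=w+c\sum_{i<j}s_i,\qquad\nu_j=\sum_{i>j}s_i .
\]

Let $\psi$ be the inverse of the function $s\mapsto2\log\cosh(s/2)$ on $[0,\infty)$. Convexity of $\log\cosh$ gives $|s_i|\le\psi(E_i)$. Moreover, $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(Rz)\le R\psi(z)$ for $R\ge1$. We choose the parameters in three steps, writing $\mu_j=\mu(\gamma_j)$ for the constant of Section~\ref{sec:potential}.
\begin{enumerate}
\item Choose $\tau^2=\gamma_1\ge\gamma_2\ge\dots\ge\gamma_k>0$ successively, so that $k\,\psi(2\gamma_i)\le\mu_j\gamma_j$ whenever $j<i$.
\item Choose $v_1,\dots,v_k$ successively, so that $6\sum_{i<j}v_i\le\mu_j^2v_j$.
\item Choose $c>0$ so that $12vc\le\mu_j^2v_j$ for all $j$. In particular $c\le\mu_j^2$.
\end{enumerate}

\begin{claim}\label{cl:contract}
Let $R\ge1$, and put $h_j=R\gamma_j$. If $E_j(t_0)\le h_j$ for all $j$, then $E_j(t)\le\frac35h_j$ for all $j$ and all sufficiently large $t$.
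\end{claim}

\begin{proof}
Since $|\dot s_i|\le3v_i$, steps 2 and 3 give, at all times,
\[
|\dot w_j|\le6vc^2+3c\sum_{i<j}v_i\le\mu_j^2c\,v_j .
\]
As long as $E_i\le2h_i$ for all $i$, step 1 gives
\[
|\nu_j|\le R\sum_{i>j}\psi(2\gamma_i)\le\mu_jh_j .
\]
During such a period, pair $j$ satisfies (H1) and (H2) in the time variable $v_jt$, with $\eta=0$ and with $\gamma_j,h_j,w_j,\nu_j$ in place of $\gamma,h,w,\nu$. So Corollary~\ref{cor:exact} applies to it on any subinterval where $E_j\ge h_j/2$.

Suppose there is a first time after $t_0$ at which some $E_j$ reaches $2h_j$. Apply the corollary from the last earlier time at which $E_j=h_j$. It gives $2h_j\le h_j+h_j/10$, which is false. Hence $E_i<2h_i$ for all $i$ and all $t\ge t_0$. In particular, every $s_i$ is bounded.

Next, suppose that some $E_j$ stays above $h_j/2$ for all $t\ge t_0$. Then $|w_j|\to\infty$ by the corollary. As the $s_i$ are bounded, $w$ and $\alpha$ tend to the same infinite limit, say $+\infty$. Then $\delta\to1$, and~\eqref{eq:many} gives first $\epsilon\to-1$ and then $\dot w\to-2vc^2$. This contradicts $w\to+\infty$. The limit $-\infty$ is excluded symmetrically.

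So each $E_j$ is at most $h_j/2$ at some time. At any later time when $E_j>h_j/2$, apply the corollary from the last preceding time at which $E_j=h_j/2$. It gives $E_j\le\frac35h_j$.
\end{proof}

Any initial populations satisfy the hypothesis of Claim~\ref{cl:contract} for some $R\ge1$. Apply the claim repeatedly, replacing $R$ by $\max\{1,3R/5\}$ each time. After finitely many applications we find that $E_j(t)\le\gamma_j\le\tau^2$ for all $j$ and all large $t$. By~\eqref{eq:close}, this proves Theorem~\ref{thm:many}.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:limits}}\label{sec:limits}

We begin with part {\bf (i)}. Let $\varphi_t$ be the flow of~\eqref{eq:logit} on $\mathbb R^N$. For a rational $a$ and an integer $T\ge1$, let $X$ be the set of initial states with $H(0)<a$ and $H(t)\ge a$ for all $t\ge T$. These countably many sets cover all the initial states in question, so it suffices to treat one of them.

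No point of $X$ lies in $X$ again at any time $t\ge T$. Hence the sets $\varphi_{jT}(X)$, $j\ge0$, are pairwise disjoint. For any ball $Q\subset\mathbb R^N$, preservation of volume gives
\[
\sum_{j\ge0}\vol\{\theta\in X:\varphi_{jT}(\theta)\in Q\}=\sum_{j\ge0}\vol\bigl(\varphi_{jT}(X)\cap Q\bigr)\le\vol Q<\infty .
\]
By the Borel--Cantelli lemma, $|\varphi_{jT}(\theta)|\to\infty$ for almost every $\theta\in X$. The flow has bounded speed, so $|\varphi_t(\theta)|\to\infty$ as well. This says that the frequency of the rarest allele tends to $0$.

For part {\bf (ii)}, suppose that the floor $\varepsilon$ is positive. The initial states with $H(0)<\varepsilon$ form a nonempty open set, so the conclusion of (i) holds for at least one of them. Along its trajectory, $\limsup H(t)\le(N-1)\log2$. Hence $\varepsilon\le(N-1)\log2$.

For part {\bf (iii)}, we show that Property~D fails on a dense set of games. Assume that no gene is indifferent between its alleles at any corner of the cube. If $N=2$, then either there is a strict pure equilibrium, which attracts nearby interior states, or the game is of Matching Pennies type and all interior orbits are periodic~\cite{HS}. Property~D fails in both cases.

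Let $N=3$. On a facet of the cube, call the two free genes $\xi=\tanh x$ and $\zeta=\tanh y$. The logit of the third gene satisfies $\dot\theta_3=f(\xi,\zeta)$ for a multilinear $f$. We assume in addition that, on each facet,
\[
U=a(\xi-\xi^*)(\zeta-\zeta^*)+\text{const}\quad\text{with }a\ne0,\qquad\text{and}\qquad f^*:=f(\xi^*,\zeta^*)\ne0 .
\]
All our assumptions ask that finitely many nonzero rational functions of the payoffs do not vanish, so they hold on a dense set.

Suppose that such a game has floor $\varepsilon>0$. By (i), a set of initial states of positive measure have their $\omega$-limit sets in the boundary of the cube. These limit sets contain no corner, because $H=0$ at corners. They therefore meet no edge, since every orbit on an edge tends to a corner. Being connected, each is a compact invariant subset of one open facet. Fix a facet, say $z_3=1$, that occurs for a set of positive measure. The point $(\xi^*,\zeta^*)$ lies in this open facet, since otherwise $x$ or $y$ would be strictly monotone there and no compact invariant set could exist.

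If the two free genes belong to the same species, then $U$ is strictly monotone along nonconstant orbits in the facet. The only nonempty compact invariant subset of the open facet is then the point $(\xi^*,\zeta^*)$. Its eigenvalues are $\pm|a|\sqrt{(1-\xi^{*2})(1-\zeta^{*2})}$ and $-2f^*$. So it is a hyperbolic saddle and attracts a set of measure zero, a contradiction.

Hence the free genes belong to different species. The function $E^*=E-\xi^*x-\zeta^*y$ is then conserved on the facet. It is strictly convex with compact sublevel sets, and its level curves are periodic orbits. Now $f-f^*$ is a linear combination of $\zeta-\zeta^*$, $\xi-\xi^*$ and $\xi(\zeta-\zeta^*)$. On the facet these are constant multiples of the time derivatives of $x$, $y$ and $\log\cosh x$. So there is a linear combination $\Phi$ of the latter three functions such that, along all interior trajectories,
\begin{equation}\label{eq:facet}
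\frac d{dt}(\theta_3-\Phi)=f^*+O(e^{-2\theta_3}),\qquad\dot E^*=O(e^{-2\theta_3}),
\end{equation}
with constants depending only on the game. Some trajectory has $\theta_3\to\infty$ with $\Phi$ bounded. Since $f^*\ne0$, this forces $f^*>0$.

Finally, choose a point $(x_0,y_0)$ of the open facet, other than the rest point, with entropy below~$\varepsilon$. Start the dynamics at $(x_0,y_0,L)$ with $L$ large. As long as $E^*$ stays within $1$ of its initial value, $\Phi$ is bounded independently of $L$. During that time, \eqref{eq:facet} gives $\theta_3(t)\ge L-O(1)+f^*t/2$, and hence $E^*$ has total variation $O(e^{-2L})$. For large $L$ these estimates therefore hold for all time. The $\omega$-limit set is then a level curve of $E^*$ in the facet, and this curve passes arbitrarily close to $(x_0,y_0)$ as $L\to\infty$. Thus $\liminf H(t)<\varepsilon$ for large $L$, a contradiction.\hfill$\Box$

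\section{Discussion}\label{sec:discussion}

We end with some limitations of these results and some questions they leave open.

\begin{enumerate}
\item For $n=m\ge2$, a gap of one bit remains between Theorems~\ref{thm:many} and~\ref{thm:limits}(ii). We do not know whether any game has a floor above $N-2$ bits. For genomes of very different sizes the gap is larger. In particular, we do not know whether Property~D can hold when one species has a single gene.

\item We do not claim that Theorem~\ref{thm:many} survives perturbation. The proof of Lemma~\ref{lem:run} relies on the conserved quantity $V^*$ of a perturbed pair, and we have no substitute for it when several pairs are weakly coupled. Can the floor exceed two bits throughout an open set of games?

\item We have not optimized the exponent in Theorem~\ref{thm:robust}, but recovery cannot take time linear in $\log(1/\rho)$. Suppose that at time $t$, two given logits lie in a fixed bounded interval for every initial state in $[-D,D]^N$. Preservation of volume gives $D^N=O\bigl((D+t)^{N-2}\bigr)$, so $t=\Omega(D^{N/(N-2)})$ for large $D$. With four genes, the worst-case recovery time is thus at least of order $\log^2(1/\rho)$.

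\item The results concern infinite populations. In a finite population, the very rare alleles of Theorem~\ref{thm:limits}(i) could be lost, and the restoring effect would then stop. It would be interesting to know whether a low mutation rate at just the two oscillating genes is enough to sustain it.

\item For multiplicative weights in continuous time, the proof of Theorem~\ref{thm:robust} gives an open set of four-player games in which every interior trajectory eventually avoids a fixed neighborhood of all pure profiles. Yet every attractor of such a game contains a pure profile~\cite{Flokas,BS}. So the pure profiles in an attractor can, robustly, fail to be limit points of any interior trajectory.
\end{enumerate}

\end{document}
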